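# Auditing Differential Privacy from the Definitions: How Short Can the Proofs Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Jagielski, Ullman, and Oprea (NeurIPS 2020) says that their Monte Carlo audit returns a valid lower bound on an algorithm's privacy parameter. We prove it at full strength in two displayed lines, without invoking any lemma. The saving is in prerequisites: the outline is the original one and the ideas are classical. We also give a different, shorter analysis for their other theorem, on poisoning ridge regression. That theorem is false as printed. Our argument gives at least the bound that the original proof establishes, and recovers the printed bound when $\delta$ is sufficiently small.

## 1 Introduction

A proof of differential privacy [DMNS06] bounds the privacy parameter $\varepsilon$ from above. An *audit* bounds it from below, by running the algorithm on two similar datasets and showing that the outputs can be told apart. Jagielski, Ullman, and Oprea [JUO20] used data poisoning to audit private stochastic gradient descent in this way.

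Their paper has two theorems, which we number as in the arXiv version. Theorem 2 says that the audit rarely overstates $\varepsilon$. It is the only theorem in the body of the paper and the basis of its confidence claims, so we take it to be the main theorem. Theorem 4, in an appendix, says that their attack certifies a specific lower bound for ridge regression. We ask how little is needed to prove each.

### 1.1 Our Contributions

**Validity of the Audit.** The proof of the main theorem in [JUO20] is brief because it imports two results, the coverage of Clopper–Pearson intervals and group privacy. Section 2 gives a complete proof of about the same length. Its statistical content is a single inequality, obtained by looking at the smallest count that would mislead the auditor.

This is a limited simplification. Our proof is simpler than the original when the imported results are counted. But it has the same outline, and an expert who unpacked and pruned those results could arrive at it. We have not found a conceptually different proof that is simpler still.

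**Strength of the Attack.** For ridge regression we change the argument itself. The original uses a matrix inversion by diagonalization, a midpoint test, an approximation to a Gaussian integral, and a Maclaurin series. Section 3 uses one inner product and the monotonicity of one function, and handles all thresholds at once. The original calculation reaches less than half of the leading term it announces. We obtain the full term for small $\delta$, and show in Appendix B that some restriction is necessary.

### 1.2 Related Work

**Exact Confidence Limits.** The limits used in the audit are due to Clopper and Pearson [CP34], and the view of confidence sets as inverted tests is due to Neyman [Ney37]. Textbooks prove coverage for general stochastically monotone families [CB02, Section 9.2]. Our inequality (2) is this classical argument cut down to what the audit needs. Changing a dataset one row at a time is likewise the standard argument for group privacy [DR14].

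**Privacy Auditing.** Ding et al. [DWW+18] used statistical tests to find privacy violations before [JUO20]. Nasr et al. [NST+21] gave a closed-form Clopper–Pearson audit for $\delta>0$ and neighboring datasets. Later work changes the interval [LMF+22, ZWT+22] or the experiment [PAK+23, SNJ23], and so concerns different procedures. The recent treatments of Clopper–Pearson audits that we know of still cite coverage and apply a union bound [MBK26, DNK26].

**The Gaussian Mechanism.** Balle and Wang [BW18] determined the exact privacy of Gaussian output perturbation. Our estimates for ridge regression are elementary bounds on the quantity they characterize, and we prove them directly.

## 2 Auditing Differential Privacy

### 2.1 Background

**Definition 2.1** ([DMNS06]). For $\varepsilon,\delta\ge0$, a randomized algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-DP* if
$$\Pr[\mathcal A(D)\in\mathcal O]\le e^{\varepsilon}\Pr[\mathcal A(D')\in\mathcal O]+\delta$$
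for every measurable set $\mathcal O$ and all datasets $D,D'$ that differ by the replacement of at most one row. When $\delta=0$ we write $\varepsilon$-DP.

**Definition 2.2** ([CP34]). Fix an integer $T\ge1$ and $\alpha\in(0,1)$. The *Clopper–Pearson lower limit* for $c$ successes in $T$ trials, at error level $\alpha/2$, is
$$L(c)=\inf\{p\in[0,1]:\ \Pr[\mathrm{Bin}(T,p)\ge c]\ge\alpha/2\}.\tag{1}$$
The *upper limit* is obtained by counting failures, and equals $1-L(T-c)$.

These are the usual limits. We have $L(0)=0$. For $c\ge1$ the tail in (1) increases continuously from $0$ to $1$ with $p$, so $L(c)$ is the point where it equals $\alpha/2$. In particular $L(c)<1$, so upper limits are positive.

### 2.2 Validity of the Audit

The audit is Algorithm 2 of [JUO20], which we restate with the convention $\ln0=-\infty$.

> **Algorithm 1: The Clopper–Pearson Audit**
>
> **Data:** algorithm $\mathcal A$, datasets $D_0,D_1$ differing on at most $k\ge1$ rows, output set $\mathcal O$, number of trials $T$, error level $\alpha$.
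>
> 1. For $i=0,1$, run $\mathcal A(D_i)$ independently $T$ times, and let $\mathrm{ct}_i$ count the outputs in $\mathcal O$.
> 2. Set $\hat p_0=L(\mathrm{ct}_0)$ and $\hat p_1=1-L(T-\mathrm{ct}_1)$.
> 3. **Return** $\varepsilon_{LB}=\frac1k\ln(\hat p_0/\hat p_1)$.

**Theorem 1** ([JUO20, Theorem 2]). *For every input to Algorithm 1, with probability at least $1-\alpha$, there is no $\varepsilon'<\varepsilon_{LB}$ for which $\mathcal A$ is $\varepsilon'$-DP.*

The probability is over the $2T$ runs, and nothing is assumed about $\mathcal A$. Throughout, we write $p_i=\Pr[\mathcal A(D_i)\in\mathcal O]$.

*Proof of Theorem 1.* Let $N\sim\mathrm{Bin}(T,p)$, and let $c$ be the least count with $L(c)>p$. Then $p$ is not in the set in (1), so
$$\Pr[L(N)>p]\ \le\ \Pr[N\ge c]\ <\ \alpha/2.\tag{2}$$
(If there is no such count, the left side is $0$.) Apply this to $\mathrm{ct}_0\sim\mathrm{Bin}(T,p_0)$ and to $T-\mathrm{ct}_1\sim\mathrm{Bin}(T,1-p_1)$. With probability at least $1-\alpha$, both $\hat p_0\le p_0$ and $p_1\le\hat p_1$.

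On that event, whenever $\mathcal A$ is $\varepsilon'$-DP we have
$$\hat p_0\ \le\ p_0\ \le\ e^{k\varepsilon'}p_1\ \le\ e^{k\varepsilon'}\hat p_1,\tag{3}$$
because each of the at most $k$ row replacements leading from $D_1$ to $D_0$ multiplies the probability of $\mathcal O$ by at most $e^{\varepsilon'}$. Hence $\varepsilon'\ge\varepsilon_{LB}$. $\square$

The event does not depend on $\varepsilon'$, so the conclusion holds for all $\varepsilon'$ together. Appendix A shows that the same event covers $\delta>0$ and the use of the complement of $\mathcal O$.

## 3 Poisoning Ridge Regression

Theorem 1 does not say whether the audit returns a useful number. That depends on the choice of $D_0$, $D_1$, and $\mathcal O$, which [JUO20, Appendix B] analyzes for ridge regression.

### 3.1 Background

Let $X\in\mathbb R^{n\times d}$ have rows of norm at most $1$, and let $Y\in[-\frac12,\frac12]^n$. Fix $\lambda,\varepsilon>0$ and $\delta\in(0,1)$. The ridge solution $w$ satisfies $(\lambda I+X^\top X)w=X^\top Y$. Output perturbation, as calibrated in [JUO20], releases
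$$\theta=w+\mathcal N(0,\sigma^2I),\qquad \sigma=\frac{2\sqrt{2\ln(1.25/\delta)}}{\lambda\varepsilon}.$$

Let $v$ be a unit eigenvector of $X^\top X$ for its least eigenvalue $s$. The attack forms $D_0$ by appending the row $(v,\frac12)$ and $D_1$ by appending $(v,-\frac12)$. Call the two ridge solutions $w_0$ and $w_1$. By Definition 2.1, an output set $\mathcal O$ rules out $(\varepsilon',\delta)$-DP for all $\varepsilon'$ below
$$\varepsilon(\mathcal O)=\ln\frac{p_0-\delta}{p_1},$$
which we take to be $-\infty$ if $p_0\le\delta$.

Theorem 4 of [JUO20] asserts that the attack certifies $B-4\delta$, where
$$B=\frac{\lambda\varepsilon}{(1+\lambda+s)\sqrt{\pi\ln(1.25/\delta)}}=\sqrt{\frac8\pi}\,\mu,\qquad \mu=\frac1{\sigma(1+\lambda+s)}.$$
The statement there has the least singular value of $X$ in place of $s$, but the calculation uses the least eigenvalue of $X^\top X$. We follow the calculation.

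Write $\varphi$ for the standard normal density and $Q(t)=\int_t^\infty\varphi$. In this notation, the last line of the original proof gives
$$4\left(\tfrac\mu2\,\varphi(\tfrac\mu2)-\delta\right)=\tfrac12Be^{-\mu^2/8}-4\delta.\tag{4}$$
Since $x\varphi(x)\le\varphi(1)<\frac14$, this is positive only if $\delta<\frac14$.

### 3.2 One Bound for All Thresholds

We test with the half-spaces $\mathcal O_t=\{\theta:\ v\cdot(\theta-w_0)\ge t\sigma\}$.

**Theorem 2.** *For every real $t$ with $Q(t)>\delta$,*
$$\varepsilon(\mathcal O_t)\ \ge\ \mu\,\frac{\varphi(t)}{Q(t)}-\frac{\delta}{Q(t)-\delta}.\tag{5}$$
*In particular:*

*(a) if $\delta\le\frac14$, then $\varepsilon(\mathcal O_0)\ge\frac12B-4\delta$;*

*(b) if $\delta\le\min\{\frac B{60},\frac1{240}\}$, then $\varepsilon(\mathcal O_{3/2})\ge B-4\delta$.*

Part (a) improves on (4) whenever (4) is positive. Part (b) is the printed bound.

*Proof.* Subtracting the equations for $w_0$ and $w_1$ gives $(\lambda I+X^\top X+vv^\top)(w_0-w_1)=v$. Taking the inner product with $v$ gives $v\cdot(w_0-w_1)=1/(1+\lambda+s)=\mu\sigma$. Thus $p_0=Q(t)$ and $p_1=Q(t+\mu)$, and
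$$\varepsilon(\mathcal O_t)=\int_t^{t+\mu}\frac{\varphi(x)}{Q(x)}\,dx-\ln\Big(1+\frac{\delta}{Q(t)-\delta}\Big).$$
The classical Mills ratio $Q(x)/\varphi(x)=\int_0^\infty e^{-xu-u^2/2}\,du$ decreases in $x$, so the integrand above is smallest at $x=t$. Together with $\ln(1+y)\le y$, this proves (5).

For (a), use $Q(0)=\frac12$ and $2\varphi(0)\mu=\frac12B$. For (b), the values $Q(\frac32)=0.0668\ldots$ and $\varphi(\frac32)=0.1295\ldots$ give
$$\frac{\varphi(3/2)}{Q(3/2)}>1.92>\frac65\sqrt{\frac8\pi},\qquad Q(\tfrac32)-\delta>\frac1{15}-\frac1{240}=\frac1{16}.$$
So the right side of (5) is at least $\frac65B-16\delta$, which is at least $B-4\delta$ when $B\ge60\delta$. $\square$

## 4 Conclusion and Future Directions

The validity of the audit follows from the definitions by (2) and (3). The ridge regression analysis reduces to (5), which also shows that moving the threshold recovers the missing factor of two for small $\delta$. Two questions remain:

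- The proof of Theorem 1 pays $\alpha/2$ for each count, although an error in one limit is often offset by slack in the other. What is the exact worst-case error probability of Algorithm 1?
- We did not optimize the constant $60$ in Theorem 2(b). For exactly which pairs $(B,\delta)$ does the printed bound hold?

## References

[BW18] B. Balle and Y.-X. Wang. Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal denoising. ICML, 2018. arXiv:1805.06530.

[CB02] G. Casella and R. L. Berger. *Statistical Inference*, 2nd edition. Duxbury, 2002.

[CP34] C. J. Clopper and E. S. Pearson. The use of confidence or fiducial limits illustrated in the case of the binomial. *Biometrika* 26(4):404–413, 1934.

[DMNS06] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

[DNK26] N. D'Silva, S. Nepal, and S. S. Kanhere. Practical auditing of differentially private graph release mechanisms: Methodology, toolkit, and case study. arXiv:2610.31294, 2026.

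[DR14] C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science* 9(3–4), 2014.

[DWW+18] Z. Ding, Y. Wang, G. Wang, D. Zhang, and D. Kifer. Detecting violations of differential privacy. CCS, 2018.

[JUO20] M. Jagielski, J. Ullman, and A. Oprea. Auditing differentially private machine learning: How private is private SGD? NeurIPS, 2020. arXiv:2006.07709.

[LMF+22] F. Lu, J. Munoz, M. Fuchs, et al. A general framework for auditing differentially private machine learning. NeurIPS, 2022. arXiv:2210.08643.

[MBK26] T. Michel, D. Basu, and E. Kaufmann. Sequential membership inference attacks. arXiv:2602.16596, 2026.

[Ney37] J. Neyman. Outline of a theory of statistical estimation based on the classical theory of probability. *Philosophical Transactions of the Royal Society A* 236:333–380, 1937.

[NST+21] M. Nasr, S. Song, A. Thakurta, N. Papernot, and N. Carlini. Adversary instantiation: Lower bounds for differentially private machine learning. IEEE S&P, 2021. arXiv:2101.04535.

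[PAK+23] K. Pillutla, G. Andrew, P. Kairouz, H. B. McMahan, A. Oprea, and S. Oh. Unleashing the power of randomization in auditing differentially private ML. arXiv:2305.18447, 2023.

[SNJ23] T. Steinke, M. Nasr, and M. Jagielski. Privacy auditing with one (1) training run. NeurIPS, 2023. arXiv:2305.08846.

[ZWT+22] S. Zanella-Béguelin, L. Wutschitz, S. Tople, et al. Bayesian estimation of differential privacy. arXiv:2206.05199, 2022.

## A Extending Theorem 1

Appendix A of [JUO20] describes two variants of the audit. One allows $\delta>0$, and the other takes the better of $\mathcal O$ and its complement. Neither needs any further statistics.

Suppose $\mathcal A$ is $(\varepsilon',\delta)$-DP. One row replacement takes a probability $x$ to at most $e^{\varepsilon'}x+\delta$. So up to $k$ replacements take it to at most
$$F(x)=e^{k\varepsilon'}x+\delta\sum_{j=0}^{k-1}e^{j\varepsilon'}.$$
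Since $F$ is increasing, on the event $\{\hat p_0\le p_0,\ p_1\le\hat p_1\}$ we have
$$\hat p_0\le p_0\le F(p_1)\le F(\hat p_1),\qquad 1-\hat p_1\le1-p_1\le F(1-p_0)\le F(1-\hat p_0).$$

The auditor may therefore reject every pair $(\varepsilon',\delta)$ for which $\hat p_0>F(\hat p_1)$ or $1-\hat p_1>F(1-\hat p_0)$. With probability at least $1-\alpha$, all these rejections are correct. For $k=1$ this is the rule of [NST+21].

## B A Counterexample to the Unrestricted Ridge Bound

**Proposition 3.** *In the setting of Section 3.1, take $n=d=1$, $X=Y=0$, $\lambda=1$, $\varepsilon=0.15$, and $\delta=10^{-3}$. Then $B-4\delta>0.0118$, but $\varepsilon(\mathcal O)<0.01$ for every output set $\mathcal O$.*

Here $s=0$, so the distinction between singular values and eigenvalues plays no role.

The mechanism also satisfies the privacy hypothesis of [JUO20, Theorem 4]. On two-row datasets $|w|\le1$, so the sensitivity of $w$ is at most $2$. For $\varepsilon,\delta\in(0,1)$, adding Gaussian noise of standard deviation $\Delta\sqrt{2\ln(1.25/\delta)}/\varepsilon$ to a function of $\ell_2$-sensitivity at most $\Delta$ is $(\varepsilon,\delta)$-DP [DR14; BW18, Theorem 1].

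*Proof.* Substitution gives $\mu=0.15/(4\sqrt{2\ln1250})\in(0.00992,\,0.00994)$. Hence $B>0.0158$ and $\eta:=\mu+\mu^2/2<0.01$.

The variable $z=v\cdot(\theta-w_0)/\sigma$ determines $\theta$. It has density $\varphi(z)$ under $D_0$ and $\varphi(z+\mu)$ under $D_1$, and $e^\eta\varphi(z+\mu)=e^{-\mu(z-1)}\varphi(z)$. The difference $\varphi(z)-e^\eta\varphi(z+\mu)$ is thus positive exactly when $z>1$. For every $\mathcal O$,
$$p_0-e^\eta p_1\le\int_1^\infty\big(1-e^{-\mu(z-1)}\big)\varphi(z)\,dz\le\mu\int_1^\infty(z-1)\varphi(z)\,dz=\mu\big(\varphi(1)-Q(1)\big).$$
Since $\varphi(1)-Q(1)=0.0833\ldots$, the right side is less than $\delta$. Therefore $\varepsilon(\mathcal O)\le\eta<0.01$. $\square$

Exchanging $D_0$ and $D_1$ does not help, because the reflection $\theta\mapsto-\theta$ swaps the two output distributions. The counterexample does not affect Theorem 1 or the experiments of [JUO20].
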